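\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{Simplifying the Kernel Decomposition of Green's Functions Through a Single Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The work of Chen, Du, Ren and Zhou on learning Green's functions centers on an orthogonal decomposition of the energy space of a self-adjoint elliptic operator $\cL$. The Neumann function $N$, the Dirichlet Green's function $G$ and their difference reproduce, respectively, the whole space, its zero-trace part and its $\cL$-harmonic part. We give a short proof of the full theorem. A point mass is written as a test function plus $\cL$ applied to a compactly supported function, and the Riesz representer of the test function is projected once. This constructs the three kernels and proves their reproducing properties together, with no boundary integral, no limit at the pole and no pointwise estimate of a Green's function. We also derive the accompanying approximation rates from one elementary inequality, which replaces the sampling inequalities on the domain and on its boundary.
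\end{abstract}

\section{Introduction}
\label{SEC:Intro}

Fix a bounded connected open set $\Omega\subset\bbR^d$, $d\ge2$, whose boundary is analytic, and real-analytic functions $\gamma>0$ and $\sigma\ge0$ on $\overline\Omega$. We consider the operator and the energy form
\begin{equation}\label{EQ:Operator}
   \cL=-\nabla\cdot(\gamma\nabla)+\sigma,
   \qquad
   a(u,v)=\int_\Omega\bigl(\gamma\,\nabla u\cdot\nabla v+\sigma uv\bigr)\,dz .
\end{equation}
Write $G$ and $N$ for the Green's functions of $\cL$ under the Dirichlet and the conormal boundary conditions, and set $\cV_\cL:=\{w\in H^1(\Omega):\cL w=0\}$.

The main structural theorem of Chen, Du, Ren and Zhou~\cite[Theorem~4.5]{CDRZ} states that, for $\sigma\not\equiv0$,
\begin{equation}\label{EQ:Main}
   H^1(\Omega)=H_0^1(\Omega)\oplus_a\cV_\cL,
   \qquad N=G+H_a^\cL ,
\end{equation}
where each kernel in the second identity reproduces the corresponding space in the first. It also gives the splitting $G=\Phi^\cL-H^\cL$ into a fundamental solution and an $\cL$-harmonic corrector, which leads to improved approximation rates~\cite[Corollary~4.7]{CDRZ}. The direct sum in~\eqref{EQ:Main} is immediate. The work lies in identifying the kernels~\cite[Theorems~4.2 and~4.4]{CDRZ}, since $N(x,\cdot)$ and $G(x,\cdot)$ have infinite energy.

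The earlier arguments known to us are of three kinds. The first goes back to Bergman and Schiffer~\cite{BeSc47a,BeSc53}, to whom the reproducing property of $N-G$ is due; see also~\cite{GuSe}. It applies Green's identity on a punctured domain. Its inputs are the existence of $N$ and $G$ and their behavior at the pole and at the boundary. The second, in the spirit of pseudo-reproducing kernels~\cite{Ar48,ArSm57}, pairs the kernels with densities and is familiar from the Gaussian free field~\cite[Chapter~6]{BePo}. It splits the solution operators, after which the pointwise statements need the existence and regularity of their kernels and the boundedness of point evaluation on $\cV_\cL$. The third is the proof in~\cite{CDRZ}. It mollifies the point source and removes the mollification by means of convergence results from potential theory, the maximum principle and weak compactness.

We avoid analyzing $N$ and $G$ by exchanging the point source for a smooth source \emph{exactly}. Cutting off a local fundamental solution gives $\delta_x=\cL p_x+\rho_x$, where $p_x$ has compact support and $\rho_x$ is a test function. Let $r_x\in H^1(\Omega)$ be the Riesz representer of $\rho_x$, and let $r_x=g_x+k_x$ be its decomposition in $H_0^1(\Omega)\oplus_a\cV_\cL$. Then
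\begin{equation}\label{EQ:Kernels}
   N(x,\cdot)=p_x+r_x,\qquad
   G(x,\cdot)=p_x+g_x,\qquad
   H_a^\cL(x,\cdot)=k_x ,
\end{equation}
and the three reproducing properties are three cases of one identity. The existence and symmetry of $N$ and $G$ are obtained along the way. The only result on elliptic equations that is quoted without proof is interior regularity.

The tools are classical. Cutting off a singularity and correcting by orthogonal projection belongs to the method of Weyl~\cite{Weyl}, and the closest precedents are the Hilbert space constructions of Green's and Neumann functions in~\cite{BeSc47b,GaSc}; see also~\cite{Lax}. We claim neither these devices nor the theorem as new. Our contribution is to reduce the whole theorem to~\eqref{EQ:Kernels}, and to give a similarly short proof of the rates. No result of~\cite{CDRZ} is used in either proof.

Section~\ref{SEC:Prelim} fixes the definitions, and Section~\ref{SEC:Decomp} proves the decomposition theorem. The rates are treated independently in Section~\ref{SEC:Rates}. Section~\ref{SEC:Concl} compares the steps with those of~\cite{CDRZ}.

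\section{Preliminaries on Green's functions}
\label{SEC:Prelim}

In this section and the next we assume $\sigma\not\equiv0$. All functions are real-valued, and differential equations hold in the sense of distributions. We write $a(u,v)$ whenever the integral in~\eqref{EQ:Operator} converges absolutely.

\subsection{The energy space and local solutions}

The norm $\|u\|_a:=a(u,u)^{1/2}$ is equivalent to that of $H^1(\Omega)$. Indeed, if $\bar u$ is the mean of $u$, the Poincar\'e inequality gives $\|u-\bar u\|_{H^1}\le C\|u\|_a$, and
\[
   |\bar u|\,\|\sqrt\sigma\|_{L^2}
   \le\|\sqrt\sigma\,u\|_{L^2}+\|\sqrt\sigma\,(u-\bar u)\|_{L^2}\le C\|u\|_a .
\]
For $w\in H^1(\Omega)$, the equation $\cL w=0$ says that $w$ is $a$-orthogonal to $C_c^\infty(\Omega)$, whose closure is $H_0^1(\Omega)$. Therefore
\begin{equation}\label{EQ:Complement}
   \cV_\cL=H_0^1(\Omega)^{\perp_a}.
\end{equation}

We need two local facts. Neither involves a boundary condition.

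\begin{theorem}[{Interior regularity~\cite[Corollary~8.3.2 and Theorem~8.6.1]{Hormander}}]\label{THM:Weyl}
Let $P$ be an elliptic differential operator with smooth coefficients on an open set, and let $v$ be a distribution there. If $Pv$ is smooth, then so is $v$. If the coefficients and $Pv$ are real-analytic, then so is $v$.
\end{theorem}

\begin{lemma}\label{LEM:Local}
For $x\in\Omega$ and every sufficiently small ball $B$ centered at $x$, there is $\Gamma\in W^{1,1}(B)$ with $\cL\Gamma=\delta_x$ in $B$.
\end{lemma}

Any classical fundamental solution serves as $\Gamma$. A direct construction is included in Appendix~\ref{SEC:Local}. By Theorem~\ref{THM:Weyl}, the elements of $\cV_\cL$ are real-analytic in $\Omega$. In particular they belong to
\[
   \cS:=H^1(\Omega)\cap C^\infty(\Omega),
\]
a class that also contains $C^\infty(\overline\Omega)$.

\subsection{The boundary conditions}

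We use the usual weak forms of the conditions $v=0$ and $\gamma\,\partial_\nu v=0$ on $\partial\Omega$.

\begin{definition}\label{DEF:Green}
Let $\cL v=\delta_x$ in $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $x$. We call $v$ the \emph{Dirichlet Green's function} $G(x,\cdot)$ if $(1-\chi)v\in H_0^1(\Omega)$. We call it the \emph{Neumann function} $N(x,\cdot)$ if $(1-\chi)v\in H^1(\Omega)$ and $a(u,v)=0$ for all $u\in\cS$ that vanish near $x$.
\end{definition}

The choice of $\chi$ does not matter, because $v$ is smooth away from $x$. Each function is unique. To see this, note that the difference $w$ of two candidates is smooth by Theorem~\ref{THM:Weyl}, so it lies in $\cV_\cL$. In the sum $a(w,w)=a(\chi w,w)+a((1-\chi)w,w)$, the first term vanishes by~\eqref{EQ:Complement}. The second vanishes by~\eqref{EQ:Complement} in the Dirichlet case and by definition in the Neumann case.

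\section{Kernel decomposition by orthogonal projection}
\label{SEC:Decomp}

\subsection{A representation of point values}

Point evaluation is unbounded on $H^1(\Omega)$. The next lemma writes it as a bounded functional plus a term that involves only $\cL u$.

\begin{lemma}\label{LEM:Key}
Let $x\in\Omega$, and let $B$ be a sufficiently small ball centered at $x$. There are $p_x\in W^{1,1}(\Omega)$, smooth away from $x$, and $r_x\in\cS$ such that $p_x$ and $\cL r_x$ have compact support in $B$ and
\begin{equation}\label{EQ:Key}
   u(x)=\int_\Omega p_x\,\cL u\,dz+a(u,r_x)=a(u,p_x+r_x)
   \qquad\text{for all }u\in\cS ,
\end{equation}
with absolutely convergent integrals.
\end{lemma}
\begin{proof}
Take $\Gamma$ from Lemma~\ref{LEM:Local} and $\chi\in C_c^\infty(B)$ equal to $1$ near $x$. Set
\[
   p_x:=\chi\Gamma,\qquad \rho_x:=\delta_x-\cL p_x .
\]
The distribution $\rho_x$ vanishes near $x$, and $p_x$ is smooth away from $x$ by Theorem~\ref{THM:Weyl}. Hence $\rho_x\in C_c^\infty(B)$. The Riesz representation theorem gives $r_x\in H^1(\Omega)$ with $a(u,r_x)=\int_\Omega\rho_xu\,dz$ for all $u\in H^1(\Omega)$. Then $\cL r_x=\rho_x$, so $r_x\in\cS$. Applying the compactly supported distribution $\delta_x=\cL p_x+\rho_x$ to $u\in\cS$ gives~\eqref{EQ:Key}, since $\langle\cL p_x,u\rangle=\int_\Omega p_x\,\cL u\,dz=a(u,p_x)$. The integrals involving $p_x$ converge absolutely because $u$ is smooth near its compact support.
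\end{proof}

\subsection{The three reproducing kernels}

The following statement contains Theorem~4.5 of~\cite{CDRZ}, together with Theorems~4.2 and~4.4 there, on which it rests.

\begin{theorem}\label{THM:Main}
Let $\sigma\not\equiv0$. The functions $G$ and $N$ exist and are symmetric, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $H^1(\Omega)=H_0^1(\Omega)\oplus_a\cV_\cL$.

\item For every $x\in\Omega$, the function $H_a^\cL(x,\cdot):=N(x,\cdot)-G(x,\cdot)$ belongs to $\cV_\cL$, and
\begin{alignat}{2}
   u(x)&=a\bigl(u,N(x,\cdot)\bigr) &\qquad&\text{for } u\in\cS,\label{EQ:Rep N}\\
   u(x)&=a\bigl(u,G(x,\cdot)\bigr) &&\text{for } u\in\cS\cap H_0^1(\Omega),\label{EQ:Rep G}\\
   u(x)&=a\bigl(u,H_a^\cL(x,\cdot)\bigr) &&\text{for } u\in\cV_\cL,\label{EQ:Rep H}
\end{alignat}
with absolutely convergent integrals. Thus $N$ and $G$ are generalized reproducing kernels of $\cH_N:=(H^1(\Omega),a)$ and $\cH_G:=(H_0^1(\Omega),a)$. The space $(\cV_\cL,a)$, whose elements are real-analytic, is the reproducing kernel Hilbert space (RKHS) $\cH_{H_a^\cL}$ of the kernel $H_a^\cL$, and
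\[
   N=G+H_a^\cL,\qquad \cH_N=\cH_G\oplus_a\cH_{H_a^\cL}.
\]

\item Extend $\cL$ to a uniformly elliptic operator with smooth coefficients on $\bbR^d$, and let $\Phi^\cL$ be a fundamental solution of the extension. Then $G=\Phi^\cL-H^\cL$, where, for each $y\in\Omega$, $H^\cL(\cdot,y)$ is the unique element of $\cV_\cL$ with trace $\Phi^\cL(\cdot,y)|_{\partial\Omega}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) is~\eqref{EQ:Complement}. Use it to write $r_x=g_x+k_x$ with $g_x\in H_0^1(\Omega)$ and $k_x\in\cV_\cL$. Then~\eqref{EQ:Key} reads
\begin{equation}\label{EQ:Three}
   u(x)=a(u,p_x)+a(u,g_x)+a(u,k_x),\qquad u\in\cS .
\end{equation}
If $u\in H_0^1(\Omega)$, the last term vanishes by orthogonality. If $u\in\cV_\cL$, the middle term vanishes by orthogonality, and the first is $\int_\Omega p_x\,\cL u\,dz=0$. So the functions
\[
   p_x+r_x,\qquad p_x+g_x,\qquad k_x
\]
have the reproducing properties~\eqref{EQ:Rep N}, \eqref{EQ:Rep G} and~\eqref{EQ:Rep H}, respectively.

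The first two are $N(x,\cdot)$ and $G(x,\cdot)$. Indeed, taking $u\in C_c^\infty(\Omega)$ shows that both solve $\cL v=\delta_x$. The membership conditions of Definition~\ref{DEF:Green} hold because $(1-\chi)p_x$ is a test function. The conormal condition is~\eqref{EQ:Key} for $u$ vanishing near $x$. Their difference is $k_x$, which proves existence, \eqref{EQ:Kernels} and~(ii).

For symmetry, let $x\ne y$. By uniqueness we may use disjoint balls at $x$ and $y$, so that $p_y(x)=0$ and $p_x\,\cL r_y=p_x\,\cL g_y=0$. Taking $u=r_y$ and $u=g_y$ in~\eqref{EQ:Key} gives the symmetric expressions
\begin{equation}\label{EQ:Gram}
   N(y,x)=r_y(x)=a(r_x,r_y),\qquad G(y,x)=g_y(x)=a(g_x,g_y).
\end{equation}

For~(iii), extend $p_y$ by zero. Since $\cL(\Phi^\cL(\cdot,y)-p_y)=\rho_y$, the function $\Phi^\cL(\cdot,y)-p_y$ is smooth on $\bbR^d$. Hence
\[
   \Phi^\cL(\cdot,y)-G(\cdot,y)=\bigl(\Phi^\cL(\cdot,y)-p_y\bigr)-g_y
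\]
lies in $H^1(\Omega)$, is annihilated by $\cL$, and has trace $\Phi^\cL(\cdot,y)|_{\partial\Omega}$. It is the only such function, by~(i).
\end{proof}

By~\eqref{EQ:Gram}, the identity $N=G+H_a^\cL$ is the Pythagorean relation $a(r_x,r_y)=a(g_x,g_y)+a(k_x,k_y)$. The boundary entered the proof only through the Poincar\'e inequality and the meaning of traces. The theorem therefore holds on every bounded Lipschitz domain. It also holds for $\gamma,\sigma\in C^\infty(\overline\Omega)$, with ``smooth'' in place of ``real-analytic''.

\begin{remark}
One may instead define $\cH_N$ and $\cH_G$ as completions of the potentials of $N$ and $G$ in the energy norm. The spaces are the same. For $f\in C_c^\infty(\Omega)$, let $Sf$ and $Tf$ be the Riesz representers of $u\mapsto\int_\Omega fu\,dz$ in $(H^1(\Omega),a)$ and $(H_0^1(\Omega),a)$. Both solve $\cL u=f$ and so lie in $\cS$. Inserting them in~\eqref{EQ:Key} gives
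\[
   Sf(x)=\int_\Omega(p_x+r_x)f\,dz=\int_\Omega N(x,z)f(z)\,dz,
   \qquad
   Tf(x)=\int_\Omega G(x,z)f(z)\,dz .
\]
These potentials are dense in their respective spaces, since an element orthogonal to all of them annihilates every test function.
\end{remark}

\section{Improved rates via a single zero}
\label{SEC:Rates}

In~\cite{CDRZ}, the splitting in Theorem~\ref{THM:Main}(iii) reduces the learning of $T$ to that of the operator $E_\cL$ which sends boundary data to their $\cL$-harmonic extension. The resulting rates are derived there from the Sobolev sampling inequalities on domains~\cite{NaWaWe,Wendland} and on manifolds~\cite{FuWr}. These rest on local polynomial reproduction, supplemented on manifolds by a comparison of fill distances in charts. In the uniform norm, one zero near the maximum point is enough.

In this section $\sigma\equiv0$ is allowed, and we use three textbook facts.
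\begin{enumerate}[label=(F\arabic*),leftmargin=3.2em]
\item There is a linear extension operator that is bounded from $L^\infty(\Omega)$ to $L^\infty(\bbR^d)$ and from $H^t(\Omega)$ to $H^t(\bbR^d)$ for all $t\ge0$ (\cite[Chapter~VI, Theorem~5]{Stein}, with interpolation for noninteger $t$).
\item $E_\cL:H^{s+3/2}(\partial\Omega)\to H^{s+2}(\Omega)$ is bounded for $s\ge0$ \cite[Chapter~2, Section~5]{LiMa}.
\item If $w\in C^2(\Omega)\cap C(\overline\Omega)$ and $\cL w=0$, then $|w|$ attains its maximum on $\partial\Omega$ \cite[Corollary~3.2]{GiTr}.
\end{enumerate}

\subsection{A bound in the uniform norm}

The next proof adapts the absorption argument with Bernstein's inequality that is standard in the sampling theory of band-limited functions; compare~\cite{Beurling}.

\begin{lemma}\label{LEM:Zero}
Let $t>d/2$, $h>0$ and $u\in H^t(\Omega)\subset C(\overline\Omega)$. Suppose that $|u|$ attains its maximum at $x_*\in\overline\Omega$, and that $u(z)=0$ for some $z\in\overline\Omega$ with $|z-x_*|\le h$. Then
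\[
   \|u\|_{L^\infty(\Omega)}\le C\,h^{t-d/2}\,\|u\|_{H^t(\Omega)},
\]
where $C$ depends only on $\Omega$ and $t$.
\end{lemma}
\begin{proof}
Let $v$ be the extension of $u$ from~(F1). Fix a Schwartz function $\varphi$ with $0\le\widehat\varphi\le1$ and $\widehat\varphi=1$ on the unit ball. For $\lambda>0$ put $v_\lambda:=\lambda^d\varphi(\lambda\,\cdot)*v$. Differentiating $\varphi$ gives
\[
   \|\nabla v_\lambda\|_{L^\infty}\le\lambda\|\nabla\varphi\|_{L^1}\|v\|_{L^\infty}\le C_1\lambda\|u\|_{L^\infty(\Omega)} .
\]
Fourier inversion and the Cauchy--Schwarz inequality give
\[
   \|v-v_\lambda\|_{L^\infty}
   \le C\Bigl(\int_{|\xi|>\lambda}|\xi|^{-2t}\,d\xi\Bigr)^{1/2}\|v\|_{H^t}
   \le C_2\lambda^{d/2-t}\|u\|_{H^t(\Omega)} .
\]
Therefore
\[
   \|u\|_{L^\infty(\Omega)}=|v(x_*)-v(z)|
   \le C_1\lambda h\,\|u\|_{L^\infty(\Omega)}+2C_2\lambda^{d/2-t}\|u\|_{H^t(\Omega)} .
\]
Choose $\lambda=1/(2C_1h)$ and absorb the first term.
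\end{proof}

\subsection{The input and output rates}

Let $\cH_X$ and $\cH_Y$ be RKHSs on $\partial\Omega$ and $\overline\Omega$, with kernels $K_X$ and $K_Y$. Choose finite nonempty sets $U\subset\partial\Omega$ and $V\subset\overline\Omega$, with fill distances
\[
   h_X:=\max_{x\in\partial\Omega}\operatorname{dist}(x,U),
   \qquad
   h_Y:=\max_{x\in\overline\Omega}\operatorname{dist}(x,V).
\]
Let $P_X$ and $P_Y$ be the orthogonal projections onto the spans of the kernel sections at these points. By the reproducing property, $\psi-P_X\psi$ vanishes on $U$ and $v-P_Yv$ vanishes on $V$. The output power function is
\[
   P_{K_Y,V}(x):=\|(I-P_Y)K_Y(\cdot,x)\|_{\cH_Y}
   =\sup_{\|v\|_{\cH_Y}\le1}|(v-P_Yv)(x)| .
\]
We can now prove Corollary~4.7 of~\cite{CDRZ}.

\begin{corollary}\label{COR:Rates}
Let $s>d/2$. Suppose that $\cH_X\hookrightarrow H^{s+3/2}(\partial\Omega)$, that $\cH_Y\subset\cV_\cL$, and that $E_\cL:\cH_X\to\cH_Y$ is bounded. Let $\varepsilon_Y\ge\sup_{\overline\Omega}P_{K_Y,V}$. If $\|\psi\|_{\cH_X}\le R$, then
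\begin{equation}\label{EQ:Rates}
   \|E_\cL\psi-P_YE_\cL P_X\psi\|_{L^\infty(\Omega)}
   \le R\,\|E_\cL\|_{\cH_X\to\cH_Y}\,\varepsilon_Y+C_XR\,h_X^{s+2-d/2},
\end{equation}
with $C_X$ independent of $U$, $V$, $R$ and $\psi$. The following choices are admissible.
\begin{enumerate}[label=(\roman*)]
\item $\varepsilon_Y=C_Yh_Y^{t-d/2}$, with $C_Y$ independent of $V$, if $\cH_Y\hookrightarrow H^t(\Omega)$ and $t\ge s+2$.
\item $\varepsilon_Y=C_Ye^{-c_Y/h_Y}$, if the output power function is assumed to obey this bound.
\end{enumerate}
\end{corollary}
\begin{proof}
As in~\cite{CDRZ}, write the error as $w+(I-P_Y)E_\cL P_X\psi$ with $w:=E_\cL(\psi-P_X\psi)$. Since $\|P_X\psi\|_{\cH_X}\le R$, the second summand is bounded by the first term on the right of~\eqref{EQ:Rates}. Since $\|\psi-P_X\psi\|_{\cH_X}\le R$, (F2) gives $\|w\|_{H^{s+2}(\Omega)}\le CR$. By~(F3), $|w|$ is maximal at a boundary point. That point is within distance $h_X$ of the set $U$, on which $w$ vanishes. Lemma~\ref{LEM:Zero} with $t=s+2$ yields
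\begin{equation}\label{EQ:Boundary Power}
   \|\psi-P_X\psi\|_{L^\infty(\partial\Omega)}=\|w\|_{L^\infty(\Omega)}\le C_XR\,h_X^{s+2-d/2},
\end{equation}
which proves~\eqref{EQ:Rates}. For~(i), apply Lemma~\ref{LEM:Zero} with $h=h_Y$ to $v-P_Yv$, where $\|v\|_{\cH_Y}\le1$. In~(ii) there is nothing more to prove.
\end{proof}

Estimate~\eqref{EQ:Boundary Power} is itself the bound on the boundary power function, so $C_X$ has the same meaning as the input constant in~\cite{CDRZ}. No smallness of $h_X$ or $h_Y$ is required. The exponential decay in~(ii) is a hypothesis here, exactly as it is there.

\section{Conclusion}
\label{SEC:Concl}

The decomposition theorem follows from the identity~\eqref{EQ:Three} by observing which terms vanish on each subspace. Table~\ref{TAB:Comparison} lists the steps that this replaces. Lemma~\ref{LEM:Zero} also explains the gain of two orders in the input rate: the error is an $H^{s+2}$ function on $\Omega$ whose maximum lies on the boundary, where the samples are.

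\begin{table}[!htb]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.25\textwidth}p{0.38\textwidth}p{0.27\textwidth}}
\hline
\textbf{Step} & \textbf{In~\cite{CDRZ}} & \textbf{Here}\\
\hline
Existence and symmetry of $G$ and $N$ & Taken from classical theory & Formulas~\eqref{EQ:Kernels} and~\eqref{EQ:Gram}\\
$G$ reproduces $H_0^1(\Omega)$ & Integration by parts and a pointwise bound on $\nabla G$ & $k_x$ drops out of~\eqref{EQ:Three}\\
$\cV_\cL$ is an RKHS & Interior pointwise estimate & $p_x$, $g_x$ drop out of~\eqref{EQ:Three}\\
Its kernel is $N-G$ & Mollified sources, convergence up to the boundary, maximum principle, weak compactness & $r_x-g_x=k_x$\\
Algebraic rates & Sampling inequalities on $\Omega$ and on $\partial\Omega$ & Lemma~\ref{LEM:Zero}, used twice\\
\hline
\end{tabular}
\caption{The steps of the two proofs.}
\label{TAB:Comparison}
\end{table}

{\small
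\begin{thebibliography}{99}

\bibitem{Ar48}
N.~Aronszajn, \emph{Les noyaux pseudo-reproduisants}, C. R. Acad. Sci. Paris, 226 (1948), pp.~456--458.

\bibitem{ArSm57}
N.~Aronszajn and K.~T. Smith, \emph{Characterization of positive reproducing kernels. Applications to Green's functions}, Amer. J. Math., 79 (1957), pp.~611--622.

\bibitem{BePo}
N.~Berestycki and E.~Powell, \emph{Gaussian free field and Liouville quantum gravity}, arXiv:2404.16642, 2024.

\bibitem{BeSc47a}
S.~Bergman and M.~Schiffer, \emph{A representation of Green's and Neumann's functions in the theory of partial differential equations of second order}, Duke Math. J., 14 (1947), pp.~609--638.

\bibitem{BeSc47b}
S.~Bergman and M.~Schiffer, \emph{On Green's and Neumann's functions in the theory of partial differential equations}, Bull. Amer. Math. Soc., 53 (1947), pp.~1141--1151.

\bibitem{BeSc53}
S.~Bergman and M.~Schiffer, \emph{Kernel Functions and Elliptic Differential Equations in Mathematical Physics}, Academic Press, New York, 1953.

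\bibitem{Beurling}
A.~Beurling, \emph{The Collected Works of Arne Beurling, Vol.~2: Harmonic Analysis}, Birkh\"auser, Boston, 1989.

\bibitem{CDRZ}
B.~Chen, Q.~Du, K.~Ren, and T.-Y. Zhou, \emph{Improving learning of Green's functions through kernel decomposition}, arXiv:2610.09101, 2026.

\bibitem{FuWr}
E.~Fuselier and G.~B. Wright, \emph{Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates}, SIAM J. Numer. Anal., 50 (2012), pp.~1753--1776.

\bibitem{GaSc}
P.~R. Garabedian and M.~Schiffer, \emph{On existence theorems of potential theory and conformal mapping}, Ann. of Math. (2), 52 (1950), pp.~164--187.

\bibitem{GiTr}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, Berlin, 2001.

\bibitem{GuSe}
B.~Gustafsson and A.~Sebbar, \emph{Critical points of Green's function and geometric function theory}, arXiv:0912.1223, 2009.

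\bibitem{Hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, Berlin, 1990.

\bibitem{Lax}
P.~D. Lax, \emph{A remark on the method of orthogonal projections}, Comm. Pure Appl. Math., 4 (1951), pp.~457--464.

\bibitem{Levi}
E.~E. Levi, \emph{Sulle equazioni lineari totalmente ellittiche alle derivate parziali}, Rend. Circ. Mat. Palermo, 24 (1907), pp.~275--317.

\bibitem{LiMa}
J.-L. Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications, Vol.~I}, Springer, Berlin, 1972.

\bibitem{NaWaWe}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland, \emph{Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting}, Math. Comp., 74 (2005), pp.~743--763.

\bibitem{Stein}
E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, Princeton, 1970.

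\bibitem{Wendland}
H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, Cambridge, 2005.

\bibitem{Weyl}
H.~Weyl, \emph{The method of orthogonal projection in potential theory}, Duke Math. J., 7 (1940), pp.~411--444.

\end{thebibliography}
}

\appendix

\section{Proof of the local existence lemma}
\label{SEC:Local}

The construction is Levi's parametrix method~\cite{Levi}, carried out in $W^{1,1}$.

\begin{proof}[Proof of Lemma~\ref{LEM:Local}]
Let $\Phi\in W^{1,1}_{\mathrm{loc}}(\bbR^d)$ be the Newtonian kernel, logarithmic if $d=2$, so that $-\Delta\Phi=\delta_0$. For $B=B(x,\epsilon)\subset\Omega$ and $v\in W^{1,1}(B)$, put
\[
   Av:=\Bigl(\Phi*\bigl[\mathbf 1_B\,\gamma^{-1}(\nabla\gamma\cdot\nabla v-\sigma v)\bigr]\Bigr)\Big|_B .
\]
By Young's inequality, the norm of $A$ on $W^{1,1}(B)$ is at most $C\|\Phi\|_{W^{1,1}(B(0,2\epsilon))}$, with $C$ independent of $\epsilon$. This is less than $1$ for small $\epsilon$. The equation $\Gamma=\gamma(x)^{-1}\Phi(\cdot-x)+A\Gamma$ then has a solution in $W^{1,1}(B)$. Applying $-\gamma\Delta$ gives $-\gamma\Delta\Gamma=\delta_x+\nabla\gamma\cdot\nabla\Gamma-\sigma\Gamma$ in $B$, that is, $\cL\Gamma=\delta_x$.
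\end{proof}

\end{document}
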